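\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{Interleaved Repetition Codes: Enlarging the Quasi Linear Region for Multiple-Descriptions Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Interleaved Repetition Codes (IRC), whose structure is preserved by arbitrary letterwise operations on their components. We derive a single-letter covering bound for these codes. Combining them with Quasi Linear Codes (QLC) gives an achievable Rate-Distortion (RD) region for the finite-alphabet Multiple-Descriptions (MD) problem which contains the QLC region of Shirani, Heidari and Pradhan. For every number $l\geq3$ of descriptions, we construct sources and distortion functions for which, at zero distortion, the new region is optimal to within any prescribed fraction of a bit. On these sources the QLC region loses a factor in sum rate which, in the limit, is at least $4/3$ for $l=3$ and at least $l/(e\lceil\ln l\rceil)$ in general. No source can give a factor above $l$. The loss persists if QLC's are allowed any number of linear combinations, and if they are applied to blocks of source letters whose length is fixed before the source is chosen.
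\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tructured} codes are useful in a network when the codewords seen at different terminals must satisfy a relation. The first instance was the modulo-two sum problem of K\"orner and Marton \cite{KM}. For the MD problem, the classical inner bounds rely on unstructured codebooks \cite{EGC,ZB,VKG,CMS}. Shirani and Pradhan \cite{MD} extended them to the Sperner Set Coding (SSC) region, and then enlarged that region using nested coset codes. Shirani, Heidari and Pradhan \cite{QLC} replaced coset codes by QLC's, which are only partly closed under addition. Their main theorem is an inner bound which adds a pair of nested QLC's (NQLC) to the SSC scheme, and they report a gain of $10^{-4}$ in rate for a three-descriptions example. They also suggest two extensions without analyzing them: correlated index variables, and an arbitrary number of decoded sums.

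A second source of gains is to code over blocks of letters. Brolin, Chen and Liu \cite{BCL} recently showed that for two descriptions a two-letter scheme can beat the Zhang--Berger region, with a certified gap of about $1.2\times10^{-6}$ nats.

Two questions remain. Can one build codes which maintain a \emph{nonlinear} relation between descriptions, and still express their performance in single-letter form? And how much is lost by using linear relations only?

We answer the first question by replacing the dense generator matrices of a QLC with matrices that only copy index symbols. Copying commutes with every function, so every relation among the indices is inherited by the codewords. Such a code may cover the source poorly, but we show that an extra message, whose rate has a single-letter formula, repairs this. Theorem \ref{thm:main} combines these codes with a general linear layer, which includes both extensions suggested in \cite{QLC}. The resulting region contains that of \cite[Theorem 1]{QLC} for every finite-alphabet source.

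Theorem \ref{thm:gain} answers the second question up to a logarithmic factor. For $l\geq3$, the worst-case ratio between the sum rate of the linear schemes and the optimal sum rate lies between
\begin{equation}\label{eq:gamma}
\gamma_l\triangleq\max\Big\{\frac32-\frac1{2l},\ \max_{2\leq s\leq l}\frac{l^{1-1/s}}{s}\Big\}\geq\frac{l}{e\lceil\ln l\rceil}
\end{equation}
and $l$; the inequality in (\ref{eq:gamma}) follows by taking $s=\lceil\ln l\rceil$. The new region is essentially optimal on the sources which exhibit this loss. The lower bound allows auxiliary alphabets of any size, and it holds for block extensions up to any prescribed length. Our sources are designed for this purpose. They have very large alphabets and depend on the prescribed length. We make no claim about standard sources such as the binary source with Hamming distortion.

Several ingredients have earlier origins. Repeating and interleaving symbols is familiar from channel coding \cite{ABNNR,RA}, and the ability of codes with short effective length to preserve correlation is studied in \cite{short}. Our covering bound uses a second moment over self-couplings, as in the theory of random regular graphs \cite{BBS}, followed by a covering argument in the style of Ahlswede \cite{Ahl}. For the linear layer we sort competing indices by a null space, as in \cite{Lim}. The example rests on the fact that mutual information need not be extractable as a common part \cite{GK}, for which edges of graphs without dense subgraphs are standard examples \cite{CMRSV}.

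Section \ref{sec:not} fixes notation. The codes are defined in Section \ref{sec:def} and analyzed in Section \ref{sec:prop}. Section \ref{sec:MD} presents the example and then the new region, and Section \ref{sec:conc} closes with open questions.

\section{Notation}\label{sec:not}
All alphabets are finite, and $\log$ has base two. The descriptions are indexed by $\sL=[1,l]$, and the decoders by the family $\mathcal L$ of nonempty sets $\sN\subseteq\sL$. Decoder $\sN$ receives the descriptions in $\sN$. It has its own reconstruction alphabet and a bounded nonnegative distortion function $d_\sN$. The source $X$ is memoryless. A vector $(R_i,D_\sN)$ is achievable if, for every $\eta>0$ and all large $n$, some code of length $n$ has rates at most $R_i+\eta$ and expected average distortions at most $D_\sN+\eta$. We write $R_\sN=\sum_{i\in\sN}R_i$.

A sequence is $\delta$-typical if its type is within total variation distance $\delta$ of the relevant distribution, and $A_\delta^n(X)$ is the set of such sequences. The symbol $\delta'$ stands for terms which vanish as $n\to\infty$ and then $\delta\to0$. Equality up to factors polynomial in $n$ is written $\doteq$. We use the standard estimates for the sizes of type classes \cite{CK}.

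\section{New Codebook Structures}\label{sec:def}

\subsection{Interleaved Repetition Codes}
A QLC consists of the words $\sum_j\bu_jG_j$, shifted by a dither, where each index $\bu_j$ ranges over a typical set \cite{QLC}. We keep the index sets, change the matrices, and do not form the sum.

\begin{Definition}
A \emph{$b$-fold selection matrix} is a zero-one matrix $G$ of size $(n/b)\times n$ with a single one in each column and $b$ ones in each row. Thus $\bu G$ repeats each symbol of $\bu$ exactly $b$ times, in an order set by $G$. This is meaningful over any alphabet.
\end{Definition}

\begin{Definition}
Let $T=(T_1,\dots,T_m)$ be a random vector, let $b_1,\dots,b_m$ be positive integers dividing $n$, and let $G_j$ be a $b_j$-fold selection matrix. The associated IRC is
\[
\mathcal C\triangleq\big\{(\bu_1G_1,\dots,\bu_mG_m)\,\big|\,\bu_j\in A_\delta^{n/b_j}(T_j),\ j\in[1,m]\big\}.
\]
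A codeword is regarded as a sequence of length $n$ over the alphabet $\mathsf T$ of $T$.
\end{Definition}

\subsection{General Ensembles of Nested Quasi Linear Codes}
The next definition describes any number of NQLC's together with all their linear combinations.

\begin{Definition}\label{def:layer}
A \emph{linear layer} has finitely many components $e$. Each has a prime $q_e$, a number $\lambda_e>0$, and a random matrix $U_e$ over $\mathbb F_{q_e}$ with $w_e$ rows and an arbitrary distribution. An \emph{index} is a tuple $\bu=(\bu_e)_e$, where $\bu_e$ is obtained by placing side by side the matrices of a sequence in $A_\delta^{\lceil\lambda_en\rceil}(U_e)$. Its codeword is
\[
\bc(\bu)\triangleq(\bu_eG_e+\boldsymbol\xi_e)_e,
\]
where the generator matrices $G_e$ and the dithers $\boldsymbol\xi_e$ have $n$ columns and are independent and uniform.

A \emph{view} is a tuple $A=(A_e)_e$ of subspaces $A_e\subseteq\mathbb F_{q_e}^{w_e}$ of row vectors. Sums, intersections and inclusions of views are componentwise. The smallest view is $0$, the largest is $\Omega$, and $|A|=\prod_e|A_e|$. For a tuple $z=(z_e)_e$ in which $z_e$ has $w_e$ rows, let $z_A=(az_e)_{e,\,a\in A_e}$. Finally, put
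\[
h(A)\triangleq\sum_e\lambda_eH\big((aU_e)_{a\in A_e}\big),\qquad g(A)\triangleq h(A)-\log|A|.
\]
\end{Definition}

A view lists the linear combinations which a decoder recovers, and $h(A)$ is the rate of the corresponding indices. Since entropy is submodular and $|A+B||A\cap B|=|A||B|$,
\begin{equation}\label{eq:sub}
g(A+B)+g(A\cap B)\leq g(A)+g(B).
\end{equation}

\begin{Remark}\label{rem:special}
A coset code is a component with a uniform scalar $U_e$. An ensemble of NQLC's from \cite{QLC} with parameters $(n,k_1,\dots,k_m)$ is a component with one row per code. Its matrix $U_e$ has independent entries, with $k_j$ columns distributed as the $j$th index variables, and $\lambda_e$ is the reciprocal of the parameter $n$. Nested coset codes arise when each entry is uniform or constant.
\end{Remark}

\section{Fundamental Properties of the Codes}\label{sec:prop}

\subsection{Operations on IRC's}
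For QLC's, the size of a sum of codebooks is governed by the entropy of the sum of the index variables. For IRC's the analogous bound holds for all functions.

\begin{Lemma}\label{lem:closed}
For each $j$, apply an arbitrary function $f_j$ letterwise to the $j$th component of each codeword of an IRC. The resulting set has rate at most $\sum_jH(f_j(T_j))/b_j+\delta'$.
\end{Lemma}
\begin{IEEEproof}
We have $f_j(\bu_jG_j)=f_j(\bu_j)G_j$, and $f_j(\bu_j)\in A_\delta^{n/b_j}(f_j(T_j))$.
\end{IEEEproof}

\subsection{A Covering Bound for IRC's}
\begin{Definition}
The \emph{covering defect} of $P_{XT}$ with factors $b_1,\dots,b_m$ is
\begin{equation}\label{eq:mu}
\mu\triangleq\max\Big[\sum_{j=1}^m\Big(1-\frac1{b_j}\Big)I(T_j;T'_j)-I(T;T'|X)\Big],
\end{equation}
where the maximum is over all distributions of $(X,T,T')$ under which both $(X,T)$ and $(X,T')$ have distribution $P_{XT}$.
\end{Definition}
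Taking $T$ and $T'$ independent given $X$ shows that $\mu\geq0$.

\begin{Lemma}\label{lem:cover}
For all $\eta,\delta>0$ there is $\delta_0>0$ such that the following holds for all large multiples $n$ of $b=\prod_jb_j$. There is a list of $\lceil2^{n(\mu+\eta)}\rceil$ IRC's such that every $\bx\in A^n_{\delta_0}(X)$ is jointly $\delta$-typical with a codeword of some code in the list.
\end{Lemma}
\begin{IEEEproof}
By compactness and the continuity of entropy, $\mu$ is an upper semicontinuous function of $P_{XT}$. Choose $\delta_0\leq\delta/2$ so that every distribution within $2\delta_0$ of $P_{XT}$ has defect at most $\mu+\eta/2$.

Fix $\bx\in A^n_{\delta_0}(X)$. Form a sequence over $\mathsf T$ whose conditional type given $\bx$ is a rounding of $P_{T|X}$. Change at most $b|\mathsf T|$ entries so that each symbol occurs a multiple of $b$ times. For large $n$, the resulting joint type $P'$ is within $2\delta_0$ of $P_{XT}$, and $P'_{T_j}$ is a type of length $n/b_j$.

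Draw the selection matrices independently and uniformly. Let $\theta$ count the tuples $(\bu_j)_j$ for which $(\bx,\bu_1G_1,\dots,\bu_mG_m)$ has type $P'$. In such a tuple $\bu_j$ has type $P'_{T_j}$, so it is $\delta$-typical. The number of tuples with these marginal types is $\doteq2^{n\sum_jH(T_j)/b_j}$, with entropies computed under $P'$. For each of them, the words $\bu_jG_j$ are independent and uniform on their type classes. Hence
\[
\E\theta\doteq2^{n\psi_1},\qquad\psi_1=H(T|X)-\sum_j(1-1/b_j)H(T_j).
\]
A pair $(\bu_j,\bu'_j)$ is a single index over the product alphabet, passed through the same matrix $G_j$. So the same count applies to ordered pairs of tuples. The expected number of pairs which produce a given joint type of $(X,T,T')$ is either zero or $\doteq2^{n\psi_2}$, where
\[
\psi_2=H(T,T'|X)-\sum_j(1-1/b_j)H(T_j,T'_j).
\]
The difference $\psi_2-2\psi_1$ is the expression maximized in (\ref{eq:mu}). There are polynomially many joint types, so for large $n$,
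\[
P(\theta>0)\geq\frac{(\E\theta)^2}{\E\theta^2}\geq2^{-n(\mu+2\eta/3)}.
\]
A list of $\lceil2^{n(\mu+\eta)}\rceil$ independent codes therefore misses $\bx$ with probability at most $\exp(-2^{n\eta/3})$. A union bound over $\bx$ completes the proof.
\end{IEEEproof}

\begin{Remark}
With several components, IRC's can meet the RD function exactly. Let $X=(\pi_1,\pi_2,\pi_3)$ consist of independent uniform permutations of $[1,q]^2$. Give $(t_1,t_2,t_3)$ distortion zero if $(\pi_j(t_j))_j$ has the form $((a_1,a_2),(a_2,a_3),(a_3,a_1))$, and distortion one otherwise. A fixed reconstruction has distortion zero with probability $q^{-3}$, so zero distortion requires rate at least $3\log q$. Let $T$ be uniform on the $q^3$ solutions given $X$, and let $b_j=2$. The IRC has rate $3\log q$, and $\psi_1=0$. Shearer's inequality gives $H(T,T'|X)\leq\frac12\sum_jH(T_j,T'_j|X)$, so $\psi_2\leq0$ and $\mu=0$.
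\end{Remark}

\subsection{Covering and Packing Bounds for the Linear Layer}
The linear layer will be used after an IRC, so we allow side information. Let $(X,T,V)$ be jointly distributed, where $V=(V_e)_e$ and $V_e$ is a column vector in $\mathbb F_{q_e}^{w_e}$. Assign to decoder $\sN$ a function $T^\sN$ of $T$ and a view $A_\sN$. Whenever $\sN'\subseteq\sN$, we require that $T^{\sN'}$ be a function of $T^\sN$ and that $A_{\sN'}\subseteq A_\sN$. Put $\widetilde A_\sN=\sum_{\sN'\subsetneq\sN}A_{\sN'}$, which is $0$ when $|\sN|=1$. For each view $C$ and description $i$, let $\rho_{C,i}\geq0$ be a binning rate. Consider the conditions
\begin{align}
&g(A)+H(V_A|X,T)\geq0&&\text{for all views }A,\label{eq:cov}\\
&g(A_\sN)-g(B)+H(V_{A_\sN}|V_B,T^\sN)\leq\sum_{i\in\sN}\ \sum_{C\subseteq A_\sN,\ C\not\subseteq B}\rho_{C,i}&&\text{for all }\sN\text{ and }\widetilde A_\sN\subseteq B\subseteq A_\sN.\label{eq:pack}
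\end{align}

\begin{Lemma}\label{lem:lin}
Assume (\ref{eq:cov}) and (\ref{eq:pack}). For every $\eta>0$ and all small enough $\delta$, there is a random code with rates at most $\sum_C\rho_{C,i}+\eta$ for which the following has probability tending to one, uniformly over $(\bx,\bt)\in A^n_{\delta/2}(X,T)$. The encoder, given $(\bx,\bt)$, finds $\bv$ such that $(\bx,\bt,\bv)$ is $\delta$-typical, and every decoder $\sN$, given $\bt^\sN$, recovers $\bv_{A_\sN}$.
\end{Lemma}
\begin{IEEEproof}
We first make the inequalities strict. Append $\lceil\epsilon n\rceil$ unrestricted columns to each $\bu_e$. This adds $\epsilon\log|A|$ to $h(A)$ and to $g(A)$. Add $\epsilon(1+\log|\Omega|)$ to every $\rho_{C,i}$. With these modified quantities, (\ref{eq:cov}) has slack at least $\epsilon$ for $A\neq0$, and so does (\ref{eq:pack}) for $B\neq A_\sN$. For small $\epsilon$ the rates increase by less than $\eta$.

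Fix an index $\bu$ and a view $A$. Say that a value $\bu'_A$ has \emph{kernel} $B$ if $B$ is the largest view in $A$ with $\bu'_B=\bu_B$. At most $2^{n(h(A)-h(B)+\delta')}$ values have kernel $B$. Because of the dithers, $\bc(\bu)$ is uniform and independent of the generator matrices. The columns of $(\bu'_e-\bu_e)G_e$ are independent and uniform on the column space of $\bu'_e-\bu_e$. Therefore, given $\bc(\bu)=\bv$, the word $\bc(\bu')_A$ is uniform over the $(|A|/|B|)^n$ possibilities which agree with $\bv$ on $B$. Let $S$ be a function of $(X,T)$, with corresponding sequence $\mathbf s$. Given $\bc(\bu)=\bv$, the expected number of values $\bu'_A$ with kernel $B$ for which $(\mathbf s,\bc(\bu')_A)$ is $\delta$-typical is then at most
\begin{equation}\label{eq:count}
2^{n(g(A)-g(B)+H(V_A|V_B,S)+\delta')}.
\end{equation}

Let $\theta$ count the indices $\bu$ for which $(\bx,\bt,\bc(\bu))$ is $\delta$-typical. Then $\E\theta\geq2^{n(g(\Omega)+H(V|X,T)-\delta')}$. Apply (\ref{eq:count}) with $A=\Omega$ and $S=(X,T)$. Pairs with kernel $0$ have independent codewords, so
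\[
\frac{\operatorname{var}\theta}{(\E\theta)^2}\leq\sum_{B\neq0}2^{-n(g(B)+H(V_B|X,T)-\delta')}\longrightarrow0.
\]
The encoder chooses one of the $\theta$ indices uniformly. For each view $C$, description $i$ carries an independent, uniformly random function of $\bu_C$ with $\lceil2^{n\rho_{C,i}}\rceil$ values.

Decoder $\sN$ first runs the decoders $\sN'\subsetneq\sN$ to obtain $\bu_{\widetilde A_\sN}$. It then looks for the unique value $\bu'_{A_\sN}$ which agrees with this, matches the received bins for all $C\subseteq A_\sN$, and makes $(\bt^\sN,\bc(\bu')_{A_\sN})$ $\delta$-typical. The true value passes these tests. For fixed $\bu$, let $\mathcal E(\bu)$ be the event that, with $\bu$ as the true index, a wrong value passes at some decoder. A wrong value has a kernel $B$ with $\widetilde A_\sN\subseteq B\subsetneq A_\sN$, and it differs from $\bu$ on every $C\subseteq A_\sN$ with $C\not\subseteq B$. By (\ref{eq:count}) with $S=T^\sN$ and the slack in (\ref{eq:pack}), $P(\mathcal E(\bu)|\bc(\bu)=\bv)\to0$ uniformly in $\bu$ and $\bv$.

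Finally, when $\theta\geq\E\theta/2$, each eligible index is chosen with probability at most $2/\E\theta$. Summing over indices, the total failure probability is at most
\[
P(\theta<\E\theta/2)+2\max_{\bu,\bv}P\big(\mathcal E(\bu)\,\big|\,\bc(\bu)=\bv\big),
\]
and the first term vanishes by Chebyshev's inequality.
\end{IEEEproof}

\section{Gains in the MD Problem}\label{sec:MD}
We first specify the regions used for comparison. We then give the example, and finally the general region.

\subsection{The Regions Based on Linear Structure}
\begin{Definition}\label{def:lin}
The region $\RD_{\rm lin}$ is the closed convex hull of the vectors with
\[
R_i\geq\sum_C\rho_{C,i},\qquad D_\sN\geq\E\,d_\sN\big(X,f_\sN(V_{A_\sN})\big),
\]
over all linear layers, test channels $P_{V|X}$, views, binning rates and functions $f_\sN$ which satisfy (\ref{eq:cov}) and (\ref{eq:pack}) with $T$ constant. Put $\phi(A)\triangleq g(A)+H(V_A)$. The region $\RD^+_{\rm lin}$ is defined in the same way, except that (\ref{eq:pack}) and the bounds on $R_i$ are replaced by
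\begin{equation}\label{eq:relax}
R_\sN\geq\phi(A_\sN),\qquad\sN\in\mathcal L.
\end{equation}
The \emph{$k$-letter extension} of a region is the region for the source $X^k$ with averaged distortions, with the rates divided by $k$.
\end{Definition}

Condition (\ref{eq:relax}) only asks that a decoder receive enough bits to enumerate its typical candidates. It does not refer to a binning method, so it leaves room for structured binning as used in \cite{MD}. We do not claim that $\RD^+_{\rm lin}$ is achievable.

\begin{Remark}\label{rem:contain}
The region of \cite[Theorem 1]{QLC} lies in $\RD_{\rm lin}$. We read its packing bound as in the SSC bound \cite[Definition 9]{MD} which it extends: a decoder conditions on what its sub-decoders recover, and counts the bin indices it receives for the remaining codewords. Following Remark \ref{rem:special}, take a scalar component of rate $r_{o,\mathcal M}$ for each SSC variable $U_{\mathcal M}$, and a two-row component for $(V_{\{1\}},V_{\{2\}})$. A view consists of a set of SSC variables and a subspace of $\mathbb F_q^2$, so (\ref{eq:cov}) is exactly the list of covering bounds in \cite{QLC}. Let $A_\sN$ be spanned by the variables decoded at $\sN$. Its two-row part has dimension at most one if $|\sN|=1$, and lies in $\widetilde A_\sN$ otherwise. Hence each $B$ in (\ref{eq:pack}) is obtained by adding some decoded variables to $\widetilde A_\sN$, and (\ref{eq:pack}) is the packing bound of \cite{QLC}. The SSC region is included too, since an unstructured codebook of rate $r$ for $U$ gives the same inequalities as a coset code of rate $r+\log q-H(U)$.
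\end{Remark}

The next lemma isolates the weakness of these regions. Given their common part, the dependence between what two groups of decoders know is bounded in terms of the rates, however large the alphabets are. From here on, $\cF$ and $\cF'$ denote nonempty subfamilies of $\mathcal L$.

\begin{Lemma}\label{lem:common}
We have $\RD_{\rm lin}\subseteq\RD^+_{\rm lin}$. Moreover, let $(R_i,D_\sN)$ be one of the vectors whose closed convex hull is the $k$-letter extension of $\RD^+_{\rm lin}$. Then there are random variables $Z_\cF$ and $\hat X_\sN$, jointly distributed with $X$, such that:
\begin{enumerate}
\item[(a)] $Z_{\cF'}$ is a function of $Z_\cF$ whenever $\cF\subseteq\cF'$;
\item[(b)] $\hat X_{\sN'}$ is a function of $Z_{\{\sN\}}$ whenever $\sN'\subseteq\sN$, and $\E\,d_\sN(X,\hat X_\sN)\leq D_\sN$;
\item[(c)] $I(X;Z_{\{\sN\}})\leq R_\sN$;
\item[(d)] $I(Z_\cF;Z_{\cF'}|Z_{\cF\cup\cF'})\leq2^{l+1}kR_\sL$.
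\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
From (\ref{eq:cov}) and (\ref{eq:sub}) we get
\begin{align}
&\phi(A)\geq I(X;V_A)\geq0,\label{eq:phi1}\\
&\phi(A+B)+\phi(A\cap B)+I(V_A;V_B|V_{A\cap B})\leq\phi(A)+\phi(B).\label{eq:phi2}
\end{align}
Assume (\ref{eq:pack}). List the nonempty subsets $\sN_1,\sN_2,\dots$ of $\sN$ in order of nondecreasing size. Put $S_0=0$ and $S_j=S_{j-1}+A_{\sN_j}$. The view $B_j=A_{\sN_j}\cap S_{j-1}$ contains $\widetilde A_{\sN_j}$. Hence
\[
\phi(S_j)-\phi(S_{j-1})\leq\phi(A_{\sN_j})-\phi(B_j)\leq\sum_{i\in\sN}\ \sum_{C\subseteq S_j,\ C\not\subseteq S_{j-1}}\rho_{C,i}.
\]
Each $C$ appears for at most one $j$, and the last $S_j$ is $A_\sN$. Summing gives (\ref{eq:relax}), which proves the inclusion.

For the second claim, let $J$ be uniform on $[1,k]$ and independent of everything else. Let $X$ and $\hat X_\sN$ be the $J$th letters of the source block and of the reconstruction. Put $A_\cF=\bigcap_{\sN\in\cF}A_\sN$ and $Z_\cF=(V_{A_\cF},J)$. Then (a) and (b) are immediate. The source letters are independent, so $I(X;Z_{\{\sN\}})\leq I(X^k;V_{A_\sN})/k\leq\phi(A_\sN)/k\leq R_\sN$, which is (c). By (\ref{eq:phi1}), (\ref{eq:phi2}) and induction, $\phi(A_\cF)\leq\sum_{\sN\in\cF}\phi(A_\sN)\leq2^lkR_\sL$. Applying (\ref{eq:phi2}) to $A_\cF$ and $A_{\cF'}$ gives (d).
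\end{IEEEproof}

\subsection{An Example}
In the example, the source marks some vertices of a fixed graph, and each decoder must output a marked clique. Fix $l\geq3$ and an integer $\alpha\geq l$. For a large integer $b$, set
\[
M=2^{\alpha b},\qquad p=M^{-1/\alpha^2},\qquad\Delta=8\alpha^2,\qquad Q=M^lp^{\binom l2}.
\]
In this subsection, $o(1)$ refers to $b\to\infty$ with $l$ and $\alpha$ fixed.

\begin{Lemma}\label{lem:graph}
For all large $b$, there is an $l$-partite graph with $M$ vertices in each class such that:
\begin{enumerate}
\item[(G1)] every set of $k\leq p^{-1/4}$ vertices spans at most $\Delta k/2$ edges;
\item[(G2)] there are at most $(1+o(1))Q$ cliques of size $l$;
\item[(G3)] if vertices are marked independently with probability $2^{-\alpha}$, then with probability $1-o(1)$ at least $(1-o(1))2^{-l\alpha}Q$ cliques of size $l$ have all their vertices marked.
\end{enumerate}
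\end{Lemma}
\begin{IEEEproof}
Join vertices in different classes independently with probability $p$. For $k\leq p^{-1/4}$ we have $k^2p\leq p^{1/2}$, so (G1) fails with probability at most
\[
\sum_{1\leq k\leq p^{-1/4}}(lM)^k(k^2p)^{\Delta k/2}\leq\sum_{k\geq1}(l/M)^k=o(1).
\]
The numbers of $l$-cliques and of marked $l$-cliques have means $Q$ and $2^{-l\alpha}Q$. Sort pairs of cliques by the number $j$ of shared vertices. For both counts, the variance divided by the squared mean is at most $\sum_{j=1}^l\binom lj2^{j\alpha}M^{-j}p^{-\binom j2}=o(1)$. By Chebyshev's inequality, both counts are within a factor $1+o(1)$ of their means with probability $1-o(1)$ over the graph and the marking. Markov's inequality, applied to the conditional failure probability given the graph, yields a graph with all three properties.
\end{IEEEproof}

Fix such a graph. The source letter $X$ is the set of marked vertices, conditioned on the event in (G3). A reconstruction at decoder $\sN$ is a clique with one vertex in each class $i\in\sN$. Its distortion is zero if it is contained in $X$, and one otherwise.

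The distribution $P_X$ is at most $1+o(1)$ times that of the independent marking. So a fixed set of $k$ vertices lies in $X$ with probability at most $(1+o(1))2^{-\alpha k}$. A distribution supported on an event of $P_X$-probability $\sigma$ has divergence at least $\log(1/\sigma)$ from $P_X$. Thus every random set $\mathsf S\subseteq X$ satisfies
\begin{equation}\label{eq:subset}
I(X;\mathsf S)\geq\alpha\,\E|\mathsf S|-o(1).
\end{equation}

\begin{Lemma}\label{lem:defect}
Given $X$, let $T$ be uniform on the marked $l$-cliques. With $m=1$ and $b_1=b$, the covering defect satisfies $\mu\leq l(l-1)/\alpha+o(1)$.
\end{Lemma}
\begin{IEEEproof}
For $m=1$, the expression maximized in (\ref{eq:mu}) equals
\[
2\Big[I(X;T)-\frac1bH(T)\Big]+\Big[\frac1bH(T,T')-I(X;T,T')\Big].
\]
By (G2) and (G3), $\log Q-l\alpha-o(1)\leq H(T|X)\leq H(T)\leq\log Q+o(1)$. Also $\frac1b\log Q=l\alpha-\binom l2/\alpha$. So the first bracket is at most $\binom l2/\alpha+o(1)$.

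The pair $(T,T')$ is determined by the set of classes in which the two cliques agree and by the vertices of $T\cup T'$. Hence $H(T,T')\leq l+\alpha b\,\E|T\cup T'|$. By (\ref{eq:subset}), the second bracket is at most $l/b+o(1)$, uniformly over the couplings.
\end{IEEEproof}

So IRC's will need only about $\alpha$ bits per description. We now show that linear structure needs much more. The idea is that in every clique which is output, one vertex can only be found by decoders that can also nearly identify all the others.

\begin{Lemma}\label{lem:lower}
Fix $l\geq3$, $k_0\geq1$ and $\eta>0$. Let $\alpha$ be large enough, and then let $b$ be large enough. For every $k\leq k_0$, every vector with zero distortions in the $k$-letter extension of $\RD^+_{\rm lin}$ satisfies $R_\sL\geq(\gamma_l-\eta)l\alpha$.
\end{Lemma}
\begin{IEEEproof}
We may assume $\eta<1$. Choose $\epsilon>0$ with $4\epsilon\gamma_l<\eta$. It suffices to prove the bound for the vectors in Lemma \ref{lem:common} which have $\sum_\sN D_\sN\leq\epsilon$. Indeed, all vectors in that lemma then satisfy the linear inequality
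\[
R_\sL\geq(\gamma_l-\eta)l\alpha\Big(1-\frac1\epsilon\sum_\sN D_\sN\Big),
\]
which passes to the closed convex hull. Since $\gamma_l\leq l$, we may also assume $R_\sL\leq l^2\alpha$. The bound in (d) is then at most $K=2^{l+1}k_0l^2\alpha$, which does not depend on $b$.

\emph{Step 1: Heavy and light vertices.}
Let $\sO=\bigcup_\sN\hat X_\sN$ be the set of output vertices. Its size is at most $c=l2^l$. Define
\[
\nu_\cF(y)=P(y\in\sO\,|\,Z_\cF),\qquad\text{so that}\qquad\sum_y\nu_\cF(y)\leq c.
\]
For an integer $r\geq2$, call $y$ \emph{heavy} for $\cF$ if $\nu_\cF(y)\geq1/r$, and \emph{light} for $\cF$ if $\nu_\cF(y)<1/r^3$. The set $\sH_\cF$ of heavy vertices is a function of $Z_\cF$ and has at most $cr$ elements. Write $y\simeq y'$ if $y$ and $y'$ are equal or adjacent. Consider three events.
\begin{itemize}
\item[$\mathcal E_1$:] For some $\cF$, some $y\in\sO$ is neither heavy nor light for $\cF$.
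\item[$\mathcal E_2$:] For some $\cF,\cF'$, there are $y\in\sH_\cF$ and $y'\in\sH_{\cF'}$ with $y\simeq y'$ which are both light for $\cF\cup\cF'$.
\item[$\mathcal E_3$:] For some $\cF$, some $y\in\sO$ is light for $\cF$ and has more than $\Delta$ neighbors in $\sH_\cF$.
\end{itemize}
We show that $r$ can be chosen so that each has probability at most $\epsilon$. Assume for now that $2cr^3\leq p^{-1/4}$, so that (G1) applies to all the sets below.

For $\mathcal E_2$, fix $\cF,\cF'$ and write $Z=Z_{\cF\cup\cF'}$ and $\nu=\nu_{\cF\cup\cF'}$. By (a), $\E[\nu_\cF(y)|Z]=\nu(y)$. Hence $P(y\in\sH_\cF|Z)\leq r\nu(y)$, and likewise for $\cF'$. If $Z_\cF$ and $Z_{\cF'}$ were independent given $Z$, the event would have conditional probability at most
\[
r^2\sum_{y\simeq y'}\omega(y)\omega(y'),\qquad\omega(y)=\nu(y)\mathbf 1\{\nu(y)<r^{-3}\}.
\]
The vector $\omega$ lies in the polytope $\{0\leq\omega\leq r^{-3},\ \sum_y\omega(y)\leq c\}$. Its extreme points are $r^{-3}$ times the indicators of sets of size at most $cr^3$. A bilinear form on a polytope is maximized at a pair of extreme points. By (G1), the union of two such sets contains at most $(\Delta+1)2cr^3$ ordered pairs $y\simeq y'$. The displayed quantity is therefore at most $2c(\Delta+1)/r$.

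By (d), the true distribution of $(Z_\cF,Z_{\cF'})$ has divergence at most $K$ from the conditionally independent one. Apply data processing to the indicator of the event. For $r>2c(\Delta+1)$, this bounds its true probability by
\begin{equation}\label{eq:E2}
\frac{K+1}{\log r-\log(2c(\Delta+1))}.
\end{equation}

For $\mathcal E_3$, fix $\cF$. At most $|\sH_\cF|$ vertices outside $\sH_\cF$ have more than $\Delta$ neighbors in it. Otherwise $|\sH_\cF|$ of them, together with $\sH_\cF$, would violate (G1). The set of these vertices is a function of $Z_\cF$. So the probability that a light one belongs to $\sO$ is at most $cr\cdot r^{-3}$.

There are fewer than $2^{2^l}$ families. By the last estimate and (\ref{eq:E2}), there is an integer $r_0\geq2$, independent of $b$, such that $P(\mathcal E_2)$ and $P(\mathcal E_3)$ are at most $\epsilon$ for $r\geq r_0$. Now consider $r=r_0^{3^j}$ for $0\leq j<\lceil c2^{2^l}/\epsilon\rceil$. The intervals $[r^{-3},r^{-1})$ are disjoint, and at each sample point there are at most $c2^{2^l}$ pairs $(y,\cF)$ with $y\in\sO$. Hence $P(\mathcal E_1)\leq\epsilon$ for one of these values of $r$, which we fix. The candidate values do not depend on $b$, so $2cr^3\leq p^{-1/4}$ holds when $b$ is large.

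Let $\mathcal G$ be the event that $\sO\subseteq X$ and none of $\mathcal E_1,\mathcal E_2,\mathcal E_3$ occurs. Then $P(\mathcal G)\geq1-4\epsilon$.

\emph{Step 2: A short list at each decoder.}
By (G1), every nonempty subset of $\sH_\cF$ has a vertex with at most $\Delta$ neighbors in that subset. Removing such vertices one at a time, by a fixed rule, orders $\sH_\cF$ so that each vertex has at most $\Delta$ later neighbors. For $y\in\sH_\cF$, let $\Gamma_\cF(y)$ be the set of its later neighbors. For $y\notin\sH_\cF$, let $\Gamma_\cF(y)$ be the set of its neighbors in $\sH_\cF$ if there are at most $\Delta$ of them, and the empty set otherwise. Define
\[
\Lambda_\sN=\bigcup_{\sN'\subseteq\sN}\hat X_{\sN'}\ \cup\bigcup_{y\in\hat X_\sN}\ \bigcup_{\cF\ni\sN}\Gamma_\cF(y),\qquad\kappa_\sN=|\Lambda_\sN\cap X|.
\]
By (a) and (b), $\Lambda_\sN$ is a function of $Z_{\{\sN\}}$. Its size is at most $L_0=c+l2^{2^l}\Delta$.

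Put $\beta=\alpha-\log L_0$. Since $\Delta=8\alpha^2$, we have $\beta/\alpha\to1$ as $\alpha\to\infty$, and we take $\alpha$ large enough that $\beta>0$. For large $b$, $P_X$ is at most twice the distribution of the independent marking. So if $X$ were independent of $Z_{\{\sN\}}$, we would have $\E2^{\beta\kappa_\sN}\leq2(1+1/L_0)^{L_0}<8$. The inequality $\E_Pf\leq D(P\|P')+\log\E_{P'}2^f$ and (c) now give $\beta\,\E\kappa_\sN\leq R_\sN+3$. Averaging over the decoders of size $s$,
\begin{equation}\label{eq:tau}
\binom ls^{-1}\sum_{|\sN|=s}\E[\kappa_\sN|\mathcal G]\leq s\tau,\qquad\tau\triangleq\frac{R_\sL/l+3}{(1-4\epsilon)\beta},\qquad s\in[1,l].
\end{equation}

\emph{Step 3: Every clique has a root.}
We claim that on $\mathcal G$, every nonempty clique $\mathsf K\subseteq\sO$ has a vertex $y$, called its root, such that
\begin{equation}\label{eq:root}
\mathsf K\subseteq\Lambda_\sN\quad\text{for every decoder $\sN$ with }y\in\hat X_\sN.
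\end{equation}
Suppose that $y\simeq y'$ are in $\sO$ and are heavy for $\cF$ and $\cF'$, respectively. Since $\mathcal E_1$ and $\mathcal E_2$ do not occur, one of them is heavy for $\cF\cup\cF'$. Taking $y=y'$ shows that the families for which $y$ is heavy are closed under union. If $y\in\hat X_\sN$, then $\nu_{\{\sN\}}(y)=1$. So each $y\in\sO$ has a largest family $\cF(y)$ for which it is heavy, and this family contains every decoder that outputs $y$. If $y,y'\in\sO$ are adjacent, one of them is heavy for $\cF(y)\cup\cF(y')$. By maximality, one of these two families contains the other.

The families of the vertices of $\mathsf K$ thus form a chain. Let $\cF$ be the smallest. Among the vertices of $\mathsf K$ with this family, let $y$ be the first in the order of $\sH_\cF$. Consider any other $y'\in\mathsf K$. If $\cF(y')=\cF$, then $y'$ is a later neighbor of $y$. If $\cF(y')\supsetneq\cF$, then $y$ is not heavy for $\cF(y')$. It is then light for $\cF(y')$, and has at most $\Delta$ neighbors in $\sH_{\cF(y')}$ because $\mathcal E_3$ does not occur. In both cases $y'\in\Gamma_{\cF(y')}(y)$. Every decoder which outputs $y$ belongs to $\cF\subseteq\cF(y')$, so (\ref{eq:root}) follows.

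\emph{Step 4: Counting.}
We work on $\mathcal G$. Let $j$ be the number of $i$ with $\hat X_{\{i\}}\subseteq\hat X_\sL$. Then $\kappa_\sL\geq|\sO|\geq2l-j$. Any two of these $j$ vertices form a clique, so (\ref{eq:root}) gives $\sum_i\kappa_{\{i\}}\geq l+\binom j2$. Since $\binom j2-j\geq-1$, we get $\kappa_\sL+\sum_i\kappa_{\{i\}}\geq3l-1$. By (\ref{eq:tau}), $2l\tau\geq3l-1$.

Next fix $s\in[2,l]$. For $|\sN|=s$, let $a_\sN$ be the number of decoders of size $s$ whose output has the same root as $\hat X_\sN$. By (\ref{eq:root}), all their outputs lie in $\Lambda_\sN\cap X$. So these decoders are subsets of one set of at most $\min(\kappa_\sN,l)$ classes, and they all contain the class of the root. Hence
\[
a_\sN\leq\binom{\min(\kappa_\sN,l)-1}{s-1}\leq\binom{l-1}{s-1}\Big(\frac{\kappa_\sN}l\Big)^{s-1}.
\]
The number of distinct roots of these outputs is $\sum_{|\sN|=s}1/a_\sN$, and it is at most $|\sO|\leq\kappa_\sL$. Therefore
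\[
\kappa_\sL\geq\frac ls\binom ls^{-1}\sum_{|\sN|=s}\Big(\frac l{\kappa_\sN}\Big)^{s-1}.
\]
Take expectations given $\mathcal G$. Jensen's inequality and (\ref{eq:tau}) give $l\tau\geq\frac ls\big(\frac l{s\tau}\big)^{s-1}$, that is, $\tau\geq l^{1-1/s}/s$.

We have shown that $\tau\geq\gamma_l$, or $R_\sL/l\geq(1-4\epsilon)\gamma_l\beta-3$. For large $\alpha$ this is at least $(\gamma_l-\eta)\alpha$.
\end{IEEEproof}

\subsection{A New Achievable Region}
\begin{Definition}\label{def:new}
Choose positive integers $m,b_1,\dots,b_m$, a linear layer, and a test channel $P_{TV|X}$, where $T=(T_1,\dots,T_m)$ and $T_j=(T_{j,1},\dots,T_{j,l})$. Put $T^\sN=(T_{j,i})_{j\in[1,m],\,i\in\sN}$, and let $\mu$ be the covering defect (\ref{eq:mu}). Choose views $A_\sN$, increasing in $\sN$, and rates $\rho_{C,i}\geq0$ such that (\ref{eq:cov}) and (\ref{eq:pack}) hold. Choose reconstruction functions $f_\sN$. The region $\RD_{\rm IRC}$ is the closed convex hull, over all these choices, of the vectors with
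\begin{align}
R_i&\geq\mu+\sum_{j=1}^m\frac1{b_j}H(T_{j,i})+\sum_C\rho_{C,i},&&i\in\sL,\label{eq:R}\\
D_\sN&\geq\E\,d_\sN\big(X,f_\sN(T^\sN,V_{A_\sN})\big),&&\sN\in\mathcal L.\label{eq:D}
\end{align}
\end{Definition}
Only one source letter appears in this definition. As in \cite{QLC}, the auxiliary alphabets are not bounded in size.

\begin{thm}\label{thm:main}
For every finite-alphabet memoryless source and all bounded distortion functions, the vectors in $\RD_{\rm IRC}$ are achievable. This region contains $\RD_{\rm lin}$, and hence the SSC region of \cite{MD} and the region of \cite[Theorem 1]{QLC}.
\end{thm}
\begin{IEEEproof}
If $T$ is constant then $\mu=0$, and Definition \ref{def:new} reduces to that of $\RD_{\rm lin}$. Remark \ref{rem:contain} gives the other inclusions. The achievable set is closed and convex, so it remains to achieve (\ref{eq:R}) and (\ref{eq:D}). Fix $\eta>0$ and a small $\delta$. By leaving a bounded number of letters uncoded, we may assume that $\prod_jb_j$ divides $n$.

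\noindent\textbf{Codebook Generation:} Take the list of IRC's given by Lemma \ref{lem:cover} with typicality parameter $\delta/2$, and the random code given by Lemma \ref{lem:lin}.

\noindent\textbf{Encoding:} With probability tending to one, $\bx$ is $\delta_0$-typical. The encoder then finds a code in the list and a codeword $\bt$ in it such that $(\bx,\bt)$ is $\delta/2$-typical. Every description carries the position of this code in the list. Description $i$ also carries the position of $\bt^{\{i\}}$ in the image of the code under the maps $T_j\mapsto T_{j,i}$. By Lemma \ref{lem:closed}, this takes rate at most $\sum_jH(T_{j,i})/b_j+\delta'$. The encoder then applies the code of Lemma \ref{lem:lin} to $(\bx,\bt)$ and appends the bin indices.

\noindent\textbf{Decoding:} Decoder $\sN$ reads off $\bt^\sN$, recovers $\bv_{A_\sN}$ as in Lemma \ref{lem:lin}, and applies $f_\sN$ letterwise.

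The rates exceed the right side of (\ref{eq:R}) by at most $2\eta+\delta'$. The pair $(\bx,\bt)$ is independent of the random linear layer, and Lemma \ref{lem:lin} is uniform in this pair. So with probability tending to one, all decoders succeed and $(\bx,\bt,\bv)$ is $\delta$-typical. Fix a realization of the code, and of the encoder's random choices, with vanishing failure probability. The distortion functions are bounded, so the distortions are at most $D_\sN+\delta'$.
\end{IEEEproof}

\begin{thm}\label{thm:gain}
Let $l\geq3$, $k_0\geq1$ and $\eta>0$. For every large enough integer $\alpha$, there are a finite-alphabet source and zero-one distortion functions such that, with all distortions equal to zero:
\begin{enumerate}
\item the rates $R_1=\dots=R_l=\alpha+\eta$ are in $\RD_{\rm IRC}$;
\item all achievable rates satisfy $R_i\geq\alpha-\eta$ for every $i$;
\item for every $k\leq k_0$, all rates in the $k$-letter extension of $\RD^+_{\rm lin}$ satisfy $R_\sL\geq(\gamma_l-\eta)l\alpha$. In particular, this holds for the region of \cite[Theorem 1]{QLC}.
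\end{enumerate}
Conversely, for any finite-alphabet source and any achievable vector $(R_i,D_\sN)$, the vector with the same distortions and all rates equal to $R_\sL$ is in $\RD_{\rm lin}$. Thus the worst-case sum-rate loss of $\RD_{\rm lin}$ is a factor between $\gamma_l$ and $l$, and so is $l^{1-o(1)}$ as $l\to\infty$.
\end{thm}
\begin{IEEEproof}
Use the example above, with $\alpha$ large and then $b$ large. For 1), take $T$ as in Lemma \ref{lem:defect}, let $T_{1,i}$ be its vertex in class $i$, and use an empty linear layer. Decoder $\sN$ outputs $T^\sN$, which is a marked clique. The right side of (\ref{eq:R}) is at most $\alpha+l(l-1)/\alpha+o(1)$. For 2), apply Shannon's converse at decoder $\{i\}$, together with (\ref{eq:subset}) for $\mathsf S=\hat X_{\{i\}}$. Part 3) is Lemma \ref{lem:lower}, combined with Lemma \ref{lem:common} and Remark \ref{rem:contain}.

For the converse statement, regard all the descriptions as one message. Shannon's converse with several distortion constraints \cite{CK} gives $V=(\hat X_\sN)_{\sN\in\mathcal L}$ which meets the distortions and has $I(X;V)\leq R_\sL$. Embed its alphabet in a larger prime field $\mathbb F_q$, and use one coset code of rate $\log q-H(V|X)$. Take $A_\sN=\Omega$ for all $\sN$ and $\rho_{\Omega,i}=I(X;V)$ for all $i$. Then (\ref{eq:cov}) and (\ref{eq:pack}) hold.
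\end{IEEEproof}

\begin{Remark}
Since $\alpha$ is arbitrary and $\gamma_l\geq4/3$, the additive gap is unbounded for each fixed $l\geq3$. We do not claim that $\RD_{\rm IRC}$ contains the $k$-letter extension of $\RD_{\rm lin}$ for every source. Its own $k$-letter extension does, by Theorem \ref{thm:main} applied to $X^k$.
\end{Remark}

\section{Conclusion}\label{sec:conc}
Selection matrices give codes which preserve nonlinear relations between descriptions, at a covering cost with a single-letter formula. Adding these codes to a general layer of NQLC's enlarges the QLC region for the MD problem, strictly for suitable sources whenever $l\geq3$. On these sources the sum rate improves by a factor of order at least $l/\log l$, which is within a logarithmic factor of the largest possible. It remains open whether the logarithm can be removed, and whether IRC's give gains for small alphabets with standard distortion functions.

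\end{document}
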